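# Reaching times without a rigidity margin: the exact worst case of symmetric relay systems, with application to bearing-based formation tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized sliding-mode formation tracking leads to the relay system $\dot x=-k\,\mathrm{sign}(Ax)+w$, where $A\in\mathbb R^{N\times N}$ is symmetric positive definite and $\|w\|_\infty\le\delta<k$. The standard estimate of its reaching time diverges as $A$ becomes singular. We prove that the worst reaching time from the unit cube, over all such $A$ and $w$, is exactly $(\Lambda^N-1)/(k+\delta)$, where $\Lambda=2k/(k-\delta)$. The worst overshoot is exactly $\Lambda^{N-1}$. For infinitesimally bearing rigid formations of $f$ double-integrator followers, with bidirectional sensing, aligned frames and exact measurements, $\Lambda^N$ is replaced by $\Lambda^{f+1}$, up to a polynomial factor. Thus no rigidity margin is needed, but the transient can double with every follower, even when the leaders are at rest. If the followers share a clock, a restarted law with the same relay amplitude admits bounds independent of the graph, the geometry and the number of agents.

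## I. Introduction

Formation control asks a team of vehicles to hold a geometric pattern using local measurements. The pattern may be specified by displacements, distances or bearings [2]. For bearings, rigidity theory determines when the positions of the leaders fix those of the followers [3], [4]. The condition is that a symmetric matrix $A$, the follower block of the bearing Laplacian, is positive definite. Its least eigenvalue $\lambda_1$ is called the rigidity margin.

Leaders with constant velocity can be tracked by linear laws [5]. Discontinuous laws handle time-varying velocities on acyclic graphs [6] and reject disturbances [7]. Vu and Trinh [1] gave a sliding-mode law for double integrators on any rigid formation, with a gain condition that contains no information about the network. The network reappears in the convergence time. Their Lyapunov argument, which is classical for symmetric relay systems [10], gives

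$$T\le\frac1{k-\delta}\sqrt{\frac{x(0)^\top Ax(0)}{\lambda_1}}.\tag{1}$$

This is unbounded over formations, even with one follower. A least eigenvalue also enters the estimates for signed gradient flows [11] and for extinction times [12], and recent gain conditions for formation tracking [9]. In the bearing-only setting, controllers have been designed specifically to acquire a rigidity margin [8].

Bounds independent of conditioning are known for undisturbed Euclidean gradient curves of convex functions [13], [14]. For quadratics, the length is at most $\sqrt N$ times the initial distance [15]. These results use Euclidean geometry, and the self-contractedness behind [13], [14] may fail in other norms [16]. A relay performs steepest descent in the $\infty$-norm, under a disturbance. For polynomial gradients, the talweg method bounds the length inside a given ball [17], whereas here the size of the excursion is itself unknown.

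In this paper, we determine how slow the relay can be, with $\Lambda=2k/(k-\delta)$ as the governing constant.

- Theorem 1 gives the exact worst-case reaching time and overshoot over all symmetric positive definite matrices.
- Theorems 2 and 3 show that, for the law of [1], the worst case grows by the factor $\Lambda$ per follower, up to an overall polynomial factor. Varying the gains within a fixed interval cannot prevent exponential growth. For formations built by attaching each follower to two earlier agents at angles bounded away from $0$ and $\pi$, the exponential factor improves to $e^{O(\sqrt f)}$.
- Theorem 4 removes the dependence on the number of agents, using a common clock and one stored vector per follower.

The main step is Lemma 2, an inequality for symmetric convex bodies. Integrating the reciprocal of the least slope over level sets is the talweg idea of [17]. We apply it to the state divided by the radius that the state could have reached. The resulting integral admits a sharp induction on dimension.

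Section II formulates the problem. Section III contains the control laws and their analysis. Section IV gives an example, and Section V concludes.

*Notations.* The Euclidean norm is $\|\cdot\|$, and $\mathbf 1$ is the vector of ones. The eigenvalues of $A$ are $\lambda_1\le\dots\le\lambda_N$. The function $\mathrm{sign}$ acts componentwise, with $\mathrm{sign}(0)=[-1,1]$. Solutions are locally absolutely continuous functions that satisfy the resulting inclusion almost everywhere. They exist for all $t\ge0$ [20], and our statements apply to every solution.

## II. Problem formulation

Consider $n$ agents in $\mathbb R^d$, $d\ge2$, of which $l\ge2$ are leaders and $f=n-l\ge1$ are followers. Leaders obey $\dot p_i=v_c(t)$. Followers obey $\dot p_i=v_i$, $\dot v_i=u_i$.

The agents are the vertices of a simple undirected graph with edge set $\mathcal E$ and neighbor sets $\mathcal N_i$. Each follower measures its own velocity and the relative positions and velocities of its neighbors. Measurements are exact and frames are aligned. Each edge carries a constant desired unit bearing $g^*_{ij}$, and $P_{ij}=I_d-g^*_{ij}g^{*\top}_{ij}$. The symmetric matrix $A\in\mathbb R^{df\times df}$ is defined by

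$$x^\top Ax=\sum_{\{i,j\}\in\mathcal E}\|P_{ij}(x_i-x_j)\|^2,\qquad x_j=0\text{ for leaders}.\tag{2}$$

**Assumption 1.** A configuration $p^*(t)$ of distinct points realizes the desired bearings, agrees with the leaders' positions and translates with velocity $v_c$. It is infinitesimally bearing rigid: every $y$ with $P_{ij}(y_i-y_j)=0$ on all edges is the sum of a translation and a multiple of $p^*$.

**Lemma 1** ([4], [1, Lemma 1]). *Under Assumption 1, $A$ is positive definite.*

Fix a gain $k_1>0$.

**Assumption 2.** The velocity $v_c$ is locally absolutely continuous, and $\|\dot v_c+k_1v_c\|_\infty\le\delta$ for a known $\delta\ge0$.

Under the bounds $\|v_c\|\le\delta_1$ and $\|\dot v_c\|\le\delta_2$ of [1], one can take $\delta=\delta_2+k_1\delta_1$.

Let $e_i=p_i-p_i^*$ and $x_i=\dot e_i+k_1e_i$. Follower $i$ can compute

$$s_i=\sum_{j\in\mathcal N_i}P_{ij}\big(v_i-v_j+k_1(p_i-p_j)\big).$$

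Stack these vectors over the followers. Since $P_{ij}(p_i^*-p_j^*)=0$,

$$s=Ax,\qquad \dot x_i=u_i+k_1v_i+w_i,\qquad w_i=-\dot v_c-k_1v_c.\tag{3}$$

The initial error, the peak and the reaching time are

$$R=\|x(0)\|_\infty,\qquad M=\sup_{t\ge0}\|x(t)\|_\infty,\qquad T=\inf\{t\ge0:x=0\text{ on }[t,\infty)\}.$$

We assume $R>0$ throughout. Because $\dot e=-k_1e+x$, these quantities control the tracking error:

$$\|e(t)\|_\infty\le\max\{\|e(0)\|_\infty,M/k_1\}\,\exp\big(-k_1\max\{t-T,0\}\big).$$

**Problem 1.** Under Assumptions 1 and 2, with no lower bound on $\lambda_1$, find the worst values of $T/R$ and $M/R$ for the law of [1]. Then design a decentralized law whose transient is bounded independently of the formation.

## III. Main results

Fix $k>\delta$ and, unless stated otherwise, put

$$a=k+\delta,\qquad b=k-\delta,\qquad \Lambda=1+\frac ab=\frac{2k}{k-\delta}.$$

### A. Control without memory

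#### 1) The control law

The first law of [1] is

$$u_i=-k_1v_i-k\,\mathrm{sign}(s_i).\tag{4}$$

By (3), it yields

$$\dot x\in-k\,\mathrm{sign}(Ax)+w(t),\qquad\|w(t)\|_\infty\le\delta.\tag{5}$$

#### 2) Stability analysis

Let $C$ be a compact convex set with nonempty interior in an $N$-dimensional Euclidean space, with $C=-C$. Define

$$h(z)=\max_{c\in C}c^\top z,\qquad \bar r=\max_{z\in C}\|z\|,\qquad H_C(r)=\min\{h(z):z\in C,\ \|z\|=r\}$$

for $0<r\le\bar r$. Scaling $z$ towards the origin shows that $H_C$ is nondecreasing.

Choose unit vectors $\nu_1,\dots,\nu_N$ successively, so that $\nu_j$ minimizes $h$ among the unit vectors orthogonal to the earlier ones. The half-widths $\omega_j=h(\nu_j)$ satisfy $0<\omega_1\le\dots\le\omega_N\le\bar r$, and $C$ contains the ball of radius $\omega_1$ about the origin.

**Lemma 2.** *Let $K\ge1$, and set*

$$F_C(r)=\frac r{r^2+H_C(r)/K},\qquad J^-(C)=\int_0^{\omega_1}F_C\,dr,\qquad J^+(C)=\int_{\omega_1}^{\bar r}F_C\,dr.$$

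*Then $J^-(C)\le\log(1+K)$ and $J^+(C)\le(N-1)\log(1+K)$. Moreover,*

$$J^+(C)\le j\log(1+K)+\log(\bar r/\omega_{j+1}),\qquad0\le j<N.\tag{6}$$

*Proof.* Since $H_C(r)\ge\omega_1r$, we have $F_C(r)\le1/(r+\omega_1/K)$. Integration gives the bound on $J^-$, and also (6) for $j=0$. If $N=1$, then $\bar r=\omega_1$ and $J^+=0$.

Let $N\ge2$, and let $C'$ be the orthogonal projection of $C$ onto $\nu_1^\perp$. Its support function is the restriction of $h$. Hence its half-widths can be taken to be $\omega_2,\dots,\omega_N$, and its radius is at most $\bar r$.

Take $z\in C$ with $\|z\|=r>\omega_1$. Write $z=z'+\zeta\nu_1$, where $z'\in C'$ and $|\zeta|\le\omega_1$, and put $\tilde r=(r^2-\omega_1^2)^{1/2}$. Then $\|z'\|\ge\tilde r$, so $\tilde r$ is at most the radius of $C'$. Subadditivity of $h$ gives

$$h(z)\ge h(z')-|\zeta|\omega_1\ge H_{C'}(\tilde r)-\omega_1^2.$$

Minimizing over $z$ and using $K\ge1$, we obtain

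$$r^2+\frac{H_C(r)}K\ge\tilde r^2+\frac{H_{C'}(\tilde r)}K+\Big(1-\frac1K\Big)\omega_1^2\ge\tilde r^2+\frac{H_{C'}(\tilde r)}K.$$

Since $r\,dr=\tilde r\,d\tilde r$,

$$J^+(C)\le J^-(C')+J^+(C')\le\log(1+K)+J^+(C').$$

The remaining claims follow by induction on $N$. ∎

**Lemma 3.** *Let $A\in\mathbb R^{N\times N}$ be symmetric positive definite, and let $\|\cdot\|_\circ$ be any norm, with dual norm $\|\cdot\|_*$. Let $0<b\le a$ be arbitrary and $\Lambda=1+a/b$. Suppose that a locally absolutely continuous $x:[0,\infty)\to\mathbb R^N$ satisfies, almost everywhere,*

$$\|\dot x\|_\circ\le a,\qquad x^\top A\dot x\le-b\|Ax\|_*.\tag{7}$$

*Measure $R$ and $M$ in $\|\cdot\|_\circ$. Then*

$$M\le\Theta R,\qquad T\le\frac{\Lambda\Theta-1}a\,R\tag{8}$$

*with $\Theta=\Lambda^{N-1}$. For the $\infty$-norm, (8) also holds with each of*

$$\Theta_j=\Lambda^j\sqrt{(j+1)N\lambda_N/\lambda_{j+1}},\qquad0\le j<N.\tag{9}$$

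*Proof.* Apply Lemma 2 with $K=a/b$ and $C=\{A^{1/2}y:\|y\|_\circ\le1\}$, so that $h(z)=\|A^{1/2}z\|_*$. Put

$$\rho(t)=R+at,\qquad z=A^{1/2}x/\rho,\qquad r=\|z\|.$$

The speed bound gives $z(t)\in C$. While $x\ne0$, we have $h(z)=\|Ax\|_*/\rho$ and

$$r\dot r=\frac{x^\top A\dot x}{\rho^2}-\frac a\rho r^2\le-\frac a\rho\Big(r^2+\frac{H_C(r)}K\Big).$$

Thus $r$ decreases, and integration yields

$$\log\frac{\rho(t)}R\le\int_{r(t)}^{r(0)}F_C\,dr.\tag{10}$$

Let $\Theta$ be any number with $\log\Theta\ge J^+(C)$. By (10), $\rho(t)\le\Lambda\Theta R$ until $x$ first vanishes. Since $x^\top Ax$ is nonincreasing, $x$ then stays zero. This proves the bound on $T$.

The point $z(0)$ lies on the boundary of $C$, so $r(0)\ge\omega_1$. Let $t_1$ be the time at which $r=\omega_1$. For $t\le t_1$, (10) gives $\|x(t)\|_\circ\le\rho(t)\le\Theta R$. For $t\ge t_1$, because $C$ contains the ball of radius $\omega_1$,

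$$\|x(t)\|_\circ\le\frac{\|A^{1/2}x(t)\|}{\omega_1}\le\frac{\|A^{1/2}x(t_1)\|}{\omega_1}=\rho(t_1)\le\Theta R.$$

Lemma 2 permits $\Theta=\Lambda^{N-1}$.

For the $\infty$-norm, $\bar r^2\le N\lambda_N$ and $\nu_i^\top A\nu_i\le\|A^{1/2}\nu_i\|_1^2=\omega_i^2$. The compression of $A$ to the span of $\nu_1,\dots,\nu_{j+1}$ therefore has trace at most $(j+1)\omega_{j+1}^2$. By the Courant–Fischer theorem, its largest eigenvalue is at least $\lambda_{j+1}$. Hence $\omega_{j+1}^2\ge\lambda_{j+1}/(j+1)$, and (6) permits $\Theta=\Theta_j$. ∎

Formula (9) says that each small eigenvalue costs at most a factor $\Lambda$, however small it is. The next theorem shows that this factor is exact.

**Theorem 1.** *Fix $N\ge1$ and $0\le\delta<k$. Over all symmetric positive definite $A\in\mathbb R^{N\times N}$, all measurable $w$ with $\|w\|_\infty\le\delta$ and all nonzero initial states, the solutions of (5) satisfy*

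$$\sup\frac TR=\frac1{k+\delta}\left[\Big(\frac{2k}{k-\delta}\Big)^N-1\right],\qquad\sup\frac MR=\Big(\frac{2k}{k-\delta}\Big)^{N-1}.$$

*Tridiagonal matrices and a constant disturbance suffice to approach both suprema.*

*Proof.* Solutions of (5) satisfy (7) for the $\infty$-norm, so Lemma 3 gives the upper bounds.

For the lower bounds, take $x(0)=\mathbf 1$ and $w=\delta\mathbf 1$. With scalar coordinates $x_j$, $x_{N+1}=0$ and a small $\beta>0$, define $A$ by

$$x^\top Ax=\sum_{j=1}^N\beta^{2j}(x_j-\beta x_{j+1})^2.$$

For $1\le j<N$,

$$(Ax)_{j+1}=-\beta^{2j+1}(x_j-2\beta x_{j+1}+\beta^2x_{j+2}).$$

Choose $\beta$ so that $\gamma=4\beta\Lambda^{N-1}<1$. We already know that $\|x\|_\infty\le\Lambda^{N-1}$. Therefore $x_j\ge\gamma$ implies $(Ax)_{j+1}<0$, and hence $\dot x_{j+1}=a$.

Set $t_0=0$ and $t_j=t_{j-1}+(1+at_{j-1}-\gamma)/b$. Suppose that $x_j=1+at$ on $[0,t_{j-1}]$, as holds for $j=1$. Since $\dot x_j\ge-b$, we get $x_j\ge\gamma$ on $[0,t_j]$. If $j<N$, it follows that $x_{j+1}=1+at$ on $[0,t_j]$.

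By induction, $T\ge t_N$ and $M\ge1+at_{N-1}$. Finally, $1+at_j=\Lambda(1+at_{j-1})-a\gamma/b$, so $1+at_j\to\Lambda^j$ as $\beta\to0$. ∎

For a formation, $N=df$. However, connectivity allows at most $f$ eigenvalues to be very small.

**Theorem 2.** *Under Assumptions 1 and 2, the law (4) has the following properties.*

*(i) The bounds (8) hold with $\Theta=\sqrt d\,n^{5/2}\Lambda^f$.*

*(ii) Suppose that the followers can be ordered so that each has two neighbors, among the leaders and the earlier followers, whose desired bearings make an angle in $[\theta,\pi-\theta]$, where $0<\theta\le\pi/2$. Then (8) holds with*

$$\Theta=d\,n^{3/2}\exp\big(2\sqrt{D\log\Lambda}\big),\qquad D=f(d-\log\sin\theta).$$

*Proof.* By (2), $x^\top Ax\le\sum_{i<j}\|x_i-x_j\|^2\le n\|x\|^2$. Thus $\lambda_N\le n$.

(i) Since $A$ is positive definite, every follower has a path to a leader. Choose a spanning forest rooted at the leaders, and let $\pi(i)$ be the parent of follower $i$. The $f$ equations

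$$g^{*\top}_{i\pi(i)}(x_i-x_{\pi(i)})=0$$

define a subspace of codimension at most $f$. On this subspace, $x^\top Ax\ge\sum_i\|x_i-x_{\pi(i)}\|^2$. Each $x_i$ is a sum of at most $f$ of these differences, so $\|x_i\|^2\le f\,x^\top Ax$. The Courant–Fischer theorem gives $\lambda_{f+1}\ge f^{-2}$. Now use (9) with $j=f<N$.

(ii) Let $A_0\preceq A$ be the matrix (2) for the $2f$ selected edges. Its trace is at most $4df$. For follower $i$, with selected neighbors $i'$ and $i''$, let $W_i=P_{ii'}+P_{ii''}$. If $\theta_i$ is the angle between the two bearings, then $\det W_i=2^{d-2}\sin^2\theta_i\ge\sin^2\theta$. Define

$$(Gx)_i=W_i^{-1/2}\big(P_{ii'}(x_i-x_{i'})+P_{ii''}(x_i-x_{i''})\big).$$

The matrix $W_i^{-1/2}[P_{ii'}\ \ P_{ii''}]$ has orthonormal rows, so $G^\top G\preceq A_0$. Also, $G$ is block triangular with diagonal blocks $W_i^{1/2}$. Hence $\det A_0\ge\sin^{2f}\theta$.

Since $\log y\le y/2$, the product of any subcollection of the eigenvalues of $A_0$ is at most $e^{2df}$. The product of the $j+1$ smallest is therefore at least $e^{-2D}$. Consequently $\lambda_{j+1}\ge e^{-2D/(j+1)}$, and

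$$\Theta_j\le d\,n^{3/2}\Lambda^je^{D/(j+1)}.$$

Take $j=\lfloor\sqrt{D/\log\Lambda}\rfloor$. If $j<N$, the claim follows. Otherwise, use $\Lambda^{N-1}\le\exp\sqrt{D\log\Lambda}$. ∎

**Remark 1.** In the plane, the hypothesis of (ii) is a uniform version of the noncollinearity certificate of [8]. It still allows an exponentially small rigidity margin. Take a fan of similar triangles around a leader at the origin, each twice as large as the preceding one, with the other leader at the first outer vertex. Substituting $x_i=p_i^*$ for the followers in (2) gives $\lambda_1\le4^{1-f}$. The worst value of (1) over the unit cube is then exponential in $f$, while Theorem 2 gives $e^{O(\sqrt f)}$.

#### 3) Worst-case formations

The matrices in the proof of Theorem 1 have widely different weights. We now obtain the same behavior from geometry alone, with the unit weights of (2).

**Theorem 3.** *Let $d\ge2$, $f\ge1$, $\delta\ge0$ and $\varepsilon>0$. In each case below, there are a formation with two leaders and $f$ followers, a constant leader velocity and an initial state, satisfying Assumptions 1 and 2, with the stated property.*

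*(i) For a given $k>\delta$, the law (4) gives*

$$M\ge(\Lambda^f-\varepsilon)R,\qquad T\ge\frac{\Lambda^{f+1}-1-\varepsilon}{k+\delta}\,R.$$

*(ii) Given $\delta<k_-\le k_+$, let $\hat\Lambda=(k_++k_-)/(k_+-\delta)>1$. Replace $k$ in each component of (4) by a measurable gain with values in $[k_-,k_+]$. For every choice of these gains,*

$$M\ge(\hat\Lambda^{f-1}-\varepsilon)R,\qquad T\ge\frac{\hat\Lambda^f-1-\varepsilon}{k_-+\delta}\,R.$$

*If $\delta=0$, the leaders are at rest.*

*Proof.* We allow variable gains throughout, with $k_\pm=k$ in case (i). Put $\hat a=k_-+\delta$ and $\hat b=k_+-\delta$, so that $\hat\Lambda=1+\hat a/\hat b$.

*Step 1: the formation.* Label the leaders $0$ and $f+1$, and the followers $1,\dots,f$. For a small $\beta>0$, place them in the first coordinate plane at

$$p_0^*=0,\qquad p_j^*=\beta^{f+1-j}(1,\mu_j),\qquad\mu_j=\beta+\beta^{2j}\qquad(1\le j\le f+1).$$

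The edges are the spokes $\{0,j\}$, $1\le j\le f+1$, and the rim edges $\{j,j+1\}$, $1\le j\le f$. Their slopes are $\mu_j$ and $\mu_j'=\beta-\beta^{2j+1}$, respectively.

To check rigidity, subtract a translation and a scaling from an infinitesimal motion so that it vanishes at the two leaders, which are adjacent. Follower $j$ is joined to $0$ and $j+1$ by nonparallel edges. Hence the motion vanishes successively at $f,f-1,\dots,1$.

Take $v_c=-(\delta/k_1)(1,1,0,\dots,0)$. Coordinates outside the plane decouple in (2). We start them at zero, where they remain by Lemma 4 in the Appendix. It therefore suffices to treat $d=2$, with $w=\delta\mathbf 1$.

Our initial states will have $R=1$. Lemma 3, applied with $k_++\delta$ and $k_--\delta$, bounds $M$ and $T$ uniformly in $\beta$. All constants implicit in $O(\cdot)$ depend only on $f,k_\pm,\delta$.

Write $x_j=(\xi_j,\eta_j)$, with $x_{f+1}=0$. Set $c_j=1+\mu_j^2$, $c_j'=1+\mu_j'^2$ and $\kappa_j=(1+\beta)\beta^{2j}$. Define the edge residuals

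$$\alpha_j=\frac{\eta_j-\mu_j\xi_j}{c_j},\qquad\phi_j=\frac{\eta_j-\eta_{j+1}-\mu_j'(\xi_j-\xi_{j+1})}{c_j'},$$

with $\phi_0=\alpha_{f+1}=0$. Then $x^\top Ax=\sum_{j=1}^f(c_j\alpha_j^2+c_j'\phi_j^2)$. Differentiation gives the components of $s=Ax$:

$$s_j^\eta=\alpha_j+\phi_j-\phi_{j-1},\qquad s_j^\xi=-\mu_js_j^\eta+\frac{\kappa_j}\beta(\beta\phi_j-\phi_{j-1}).\tag{11}$$

The residuals around each triangle satisfy

$$c_j'\phi_j-c_j\alpha_j+c_{j+1}\alpha_{j+1}=\kappa_j(\xi_j-\beta\xi_{j+1}),\qquad1\le j\le f.\tag{12}$$

*Step 2: nested sliding subspaces.* For $0\le i\le f$, let

$$S_i=\{x:s^\eta=0,\ s_1^\xi=\dots=s_i^\xi=0\}=\{x:s^\eta=0,\ \phi_1=\dots=\phi_i=0\},$$

where the equality follows from (11). Note that $S_f=\{0\}$.

Fix $i<f$ and $x\in S_i$, and put $X=\max_{j>i}|\xi_j|$. We have $\alpha_j=\phi_{j-1}-\phi_j$ for $j\le f$. The equations (12) with $j>i$ thus form a tridiagonal system for $\phi_{i+1},\dots,\phi_f$. Up to $O(\beta^2)$, its matrix has diagonal $(3,\dots,3,2)$ and off-diagonal entries $-1$. This limit matrix is irreducible and strictly diagonally dominant, with nonpositive off-diagonal entries, so its inverse is entrywise positive.

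Let $\gamma_{i+1},\dots,\gamma_f>0$ be the entries of the first column of that inverse. Since $\kappa_{j+1}=\beta^2\kappa_j$,

$$\phi_j=\kappa_{i+1}\big(\gamma_j\xi_{i+1}+O(\beta)X\big),\qquad j>i.\tag{13}$$

If $i\ge1$, equation (12) with $j=i$ now gives $\xi_i=\beta\xi_{i+1}+O(\beta^2)X$. The equations with $j<i$ give $\xi_j=\beta\xi_{j+1}$. Also, $\eta_j=c_j\alpha_j+\mu_j\xi_j=O(\beta)X$ for all $j$.

Let $I$ index the coordinates $\eta_1,\dots,\eta_f,\xi_1,\dots,\xi_i$, and let $I'$ be its complement. The subspace $S_i$ is the graph $x_I=-A_{II}^{-1}A_{II'}x_{I'}$, so we have shown that $\|A_{II}^{-1}A_{II'}\|_\infty=O(\beta)$. By Lemma 4, every $S_i$ is forward invariant for small $\beta$.

*Step 3: one factor per follower.* Let $t_i$ be the first time at which $x\in S_i$. Then $t_0\le\dots\le t_f=T$. Suppose, for some $i<f$, that

$$\xi_j(t_i)\ge1+\hat at_i-O(\beta)\qquad\text{for all }i<j\le f.\tag{14}$$

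By (13), $\phi_{i+1}(t_i)>0$, and $\phi_{i+1}$ remains positive until $t_{i+1}$. On this interval $s_{i+1}^\xi=\kappa_{i+1}\phi_{i+1}>0$, so $\xi_{i+1}$ decreases at a rate between $k_--\delta$ and $\hat b$. At $t_{i+1}$, (13) gives $\xi_{i+1}=O(\beta)$. It follows that

$$1+\hat at_{i+1}\ge\hat\Lambda(1+\hat at_i)-O(\beta).$$

For $j>i+1$, equations (11) and (13) give, on the same interval,

$$s_j^\xi=\frac{\kappa_j\kappa_{i+1}}\beta\big(-\gamma_{j-1}\xi_{i+1}+O(\beta)\big).$$

This is negative outside a final subinterval of length $O(\beta)$, and while it is negative, $\dot\xi_j\ge\hat a$. Therefore (14) holds for $i+1$.

If (14) holds for $i=0$, induction now yields

$$1+\hat aT\ge\hat\Lambda^f(1+\hat at_0)-O(\beta),\qquad M\ge\xi_f(t_{f-1})\ge\hat\Lambda^{f-1}(1+\hat at_0)-O(\beta).\tag{15}$$

*Step 4: the initial states.* For (ii), start at the point of $S_0$ with $\xi=\mathbf 1$. There $\eta=O(\beta)$, so $R=1$ and $t_0=0$. Then (15) proves (ii) for small $\beta$.

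For (i), start at $\xi=\eta=\mathbf 1$. Let $L$ be the follower block of the ordinary graph Laplacian. It is positive definite, and $L\mathbf 1\ge\mathbf 1$ because every follower sees a leader. By (11),

$$s^\eta=L\eta+O(\beta),\qquad s^\xi=-\beta\big(s^\eta+O(\beta)\big).$$

The signs $s^\eta>0$ and $s^\xi<0$ therefore force $\eta=(1-bt)\mathbf 1$ and $\xi=(1+at)\mathbf 1$ up to a time $1/b-O(\beta)$, at which $s^\eta=O(\beta)$. The $\eta$-block of $A$ tends to $L$, so by Lemma 4 the state reaches $S_0$ within a further time $O(\beta)$. Thus (14) holds for $i=0$, with $1+at_0=\Lambda+O(\beta)$. Now (15) proves (i). ∎

**Remark 2.** The overshoot also occurs in the positions. For constant $w$, if $x(t)$ solves (5), then so does $Rx(t/R)$. Start this rescaled solution of case (i) with $v_i(0)=v_c$. From $\ddot e=-k_1\dot e+\dot x$ we get $\|\dot e\|_\infty\le a/k_1$, and hence

$$\frac{\sup_t\|e(t)\|_\infty}{\|e(0)\|_\infty}\ge\Lambda^f-\varepsilon-\frac a{k_1R}.$$

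Since $\Lambda\ge2$, no constant gain reduces the worst amplification below $2^f$. Dilating the desired formation leaves $A$ unchanged, so the example can be made collision-free.

**Remark 3.** Displacement-based control has no such effect. Replace every $P_{ij}$ in (2) by $I_d$, and fix a Cartesian component whose maximum over the followers is positive. Some follower attaining the maximum has a strictly lower neighbor, so its component of $s$ is positive. The maximum therefore decreases at rate at least $b$ almost everywhere. Treating the minimum likewise gives $M=R$ and $T\le R/b$.

### B. Control with restarts

#### 1) Proposed control law

In Theorem 3, the followers waiting for their turn move away from their targets. A moving sliding surface prevents this. Surfaces that pass through the initial state are standard [18], [19]. We combine them with geometrically spaced restarts, so that the size of the initial error need not be known.

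Suppose that the followers share a clock and an arbitrary guess $\hat R>0$. Set

$$q=1+\frac{2a}b=\frac{3k+\delta}{k-\delta},\qquad\tau_j=\frac{q^j\hat R}b,\qquad t_0=0,\qquad t_{j+1}=t_j+\tau_j.$$

For $t_j\le t<t_{j+1}$, follower $i$ applies

$$u_i=-k_1v_i-k\,\mathrm{sign}\Big(s_i(t)-\frac{t_{j+1}-t}{\tau_j}\,s_i(t_j)\Big).\tag{16}$$

This law uses the same measurements as (4) and requires no communication.

#### 2) Stability analysis

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold and that the followers apply (16) with a common clock. If $R\le\hat R$, then $M=R$ and $T\le\hat R/b$. If $R>\hat R$, then*

$$M\le(1+q)R,\qquad T\le3qR/b.$$

*Proof.* On $[t_j,t_{j+1}]$, let $z(t)=x(t)-\tau_j^{-1}(t_{j+1}-t)x(t_j)$. Then $z(t_j)=0$ and

$$\dot z\in-k\,\mathrm{sign}(Az)+w+x(t_j)/\tau_j.$$

Suppose that $\|x(t_j)\|_\infty\le q^j\hat R$. The last two terms together then have $\infty$-norm at most $\delta+b=k$. Hence $z^\top Az$ is nonincreasing, and $z\equiv0$. The state moves along a straight segment to $x(t_{j+1})=0$. The same argument keeps it at zero on all later intervals.

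In all cases $\|\dot x\|_\infty\le a$, so for $t\le t_j$,

$$\|x(t)\|_\infty\le R+at_j=R+\tfrac12(q^j-1)\hat R.$$

The supposition therefore holds for the least $j$ with $(q^j+1)\hat R\ge2R$. If $R\le\hat R$, then $j=0$, which proves the first claim. Otherwise $j\ge1$, and minimality gives $q^j\hat R<2qR$. Thus $M\le(1+q)R$. Since $q\ge3$, we also have $T\le t_{j+1}\le\frac32\tau_j\le3qR/b$. ∎

**Remark 4.** Consider any controller, even a centralized one, with $\|u_i+k_1v_i\|_\infty\le k$. By (3), it needs time at least $R/b$ when $x(0)=R\mathbf 1$ and $w=\delta\mathbf 1$. Within this class, (16) therefore has the optimal worst-case reaching time over $R\le\hat R$. For $R>\hat R$, it is within the factor $3q$ of that optimum.

## IV. A worked example

Take one follower in the plane and two leaders at rest. The desired lines of sight have slopes $0$ and $\mu\in(0,1)$. Let $k=1$, $\delta=0$ and $x(0)=(1,1)$. Then

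$$A=\frac1{1+\mu^2}\begin{bmatrix}\mu^2&-\mu\\-\mu&2+\mu^2\end{bmatrix},\qquad\lambda_1=1-\frac1{\sqrt{1+\mu^2}}.$$

Under (4), the state $(\xi,\eta)$ moves with velocity $(1,-1)$ until $\eta=\mu\xi$, at time $(1-\mu)/(1+\mu)$. It then moves with velocity $(-1,-1)$ until $(2+\mu^2)\eta=\mu\xi$, and slides along that line with $\dot\xi=-1$. Hence

$$T=\frac{3-\mu}{1+\mu},\qquad M=\frac2{1+\mu}.$$

The table evaluates these closed-form expressions.

| $\mu$ | Estimate (1) | $T$ | $M$ |
|---|---|---|---|
| 0.1 | 19.1 | 2.636 | 1.818 |
| 0.01 | 199 | 2.960 | 1.980 |
| 0.001 | 1999 | 2.996 | 1.998 |

The classical estimate diverges, while $T$ and $M$ approach the values $3$ and $2$ of Theorem 1. With $\hat R=1$, the law (16) gives $T=M=1$ for every $\mu$.

## V. Conclusions

We determined the exact worst-case reaching time and overshoot of relay systems with a symmetric positive definite matrix. For bearing-based tracking with bidirectional sensing, the transient of the memoryless law is bounded without any rigidity margin. Its worst case grows by the factor $2k/(k-\delta)$ per follower, up to an overall polynomial factor. Restarts on a common clock remove that growth.

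We have not determined the best polynomial factor in Theorem 2(i), nor whether the exponent $\sqrt f$ in Theorem 2(ii) is attained. All results concern ideal continuous-time relays with exact measurements. A bias in $s$ displaces the equilibrium through $A^{-1}$, so the rigidity margin still governs sensitivity to sensing errors.

## Appendix: Sliding on a subset of the switching surfaces

The following is the Lyapunov argument of [10] and [1, Lemma 2], applied to a block of coordinates.

**Lemma 4.** *Consider (5) with $A$ symmetric positive definite and with componentwise gains in $[k_-,k_+]$, where $k_->\delta$. Split the coordinates into $I$ and $I'$, and let $E=A_{II}^{-1}A_{II'}$. Suppose that the induced norm of $E$ satisfies*

$$(k_++\delta)\|E\|_\infty\le\tfrac12(k_--\delta).$$

*Then $U=(s_I^\top A_{II}^{-1}s_I)^{1/2}$ is nonincreasing, so $\{s_I=0\}$ is forward invariant. While $U>0$,*

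$$\dot U\le-\tfrac12(k_--\delta)\sqrt{\lambda_{\min}(A_{II})}.$$

*Proof.* Since $\dot s_I=A_{II}(\dot x_I+E\dot x_{I'})$ and $\|\dot x_{I'}\|_\infty\le k_++\delta$,

$$\frac{d}{dt}\frac{U^2}2=s_I^\top(\dot x_I+E\dot x_{I'})\le-\tfrac12(k_--\delta)\|s_I\|_1.$$

Both claims follow from $\|s_I\|_1\ge\|s_I\|\ge\sqrt{\lambda_{\min}(A_{II})}\,U$. ∎
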